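\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\mathrm{Probe}}
\allowdisplaybreaks

\begin{document}

\title{Hierarchical Saddle-Point Search with Momentum Acceleration under Indefinite Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krylov methods find the stationary point of an indefinite quadratic at a rate set by its spectrum. We ask whether gradient methods can keep this rate globally for a non-quadratic function whose Hessian eigenvalues stay in given bands of both signs while its eigenvectors rotate. We propose HierSaddle, which assigns each range of curvature to one tier of a hierarchy. Its analysis uses virtual objectives that can be strongly convex even when the true objective is nonconvex. For a fixed number of bands, HierSaddle has optimal deterministic complexity whenever the magnitudes of the positive and negative bands overlap over a bounded ratio. For example, eigenvalues in $[-L,-L/4]\cup[\mu,L]$ give complexity $\Theta(\sqrt{L/\mu}\log(1/\varepsilon))$, whereas descent on the squared gradient norm scales as $(L/\mu)^2$. For convex--concave objectives, HierSaddle attains the Krylov rate with no restriction on the overlap. The nonconvex case with a long overlap remains open, and we bound the remaining gap.
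\end{abstract}

\section{Introduction}

Adversarial training, constrained learning and the study of loss landscapes all require stationary points that are not minima. When the objective is quadratic, this task is a symmetric indefinite linear system. It is solved by MINRES~\cite{minres}, whose worst-case rate depends only on the set containing the eigenvalues and is optimal~\cite{nemirovsky,dtt}. We call it the \emph{Krylov rate}. If the eigenvalues lie in $[-L,-L/4]\cup[\mu,L]$, the Krylov rate is $\sqrt\kappa$ iterations per digit, where $\kappa=L/\mu$. The negative curvature costs only a constant factor.

Much less is known beyond quadratics. Suppose that the Hessian eigenvalues of $f$ lie in the same set at every point. Then $f$ has exactly one stationary point, but it need not be convex or concave along any fixed direction. The standard approach is to descend on $\nm{\nabla f}^2$~\cite{hgd}, at a cost of order $\kappa^2$ per digit. That argument rests on the Polyak--\L{}ojasiewicz inequality, which by itself permits no acceleration~\cite{yfl}. Su, Zhang and Zhao~\cite{szz} recently studied functions with one positive and one negative band and gave a lower bound based on quadratics. To our knowledge, it was open whether any accelerated global rate is possible on this class, and in particular whether the Krylov rate is.

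Our approach comes from hierarchical federated learning. In HierMo, Yang \emph{et al.}~\cite{hiermo} let an upper tier treat an entire accelerated run of the tier below as one step, and apply a second momentum to those steps. They analyze each tier against an idealized \emph{virtual update} that restarts from the real state. We use this design with tiers that represent ranges of curvature. An upper tier then sees a different objective, in which the stiff negative curvature handled below has become \emph{positive}. Momentum is valid for that objective.

The paper makes the following contributions.
\begin{itemize}
\item We give a global complexity bound for nonconvex functions whose Hessian spectrum lies in finitely many bands of either sign (Theorem~\ref{thm:main}). It requires no fixed splitting of the space and no modulus of continuity for the Hessian.
\item We prove a lower bound for every such spectrum (Theorem~\ref{thm:lower}). For a fixed number of bands, the two bounds match whenever the overlap between the signs is bounded.
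\item For convex--concave functions we remove the overlap restriction. The resulting bound is optimal for symmetric spectra, even among methods that know the splitting.
\end{itemize}
We do not settle the nonconvex case with a long overlap. For $[-L,-\mu]\cup[\mu,L]$ our bounds are of order $\kappa$ and $\kappa^2\log^3\kappa$, and we claim no improvement there.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:alg} defines the problem and the algorithm. Sections~\ref{sec:analysis} and~\ref{sec:lower} give the upper and lower bounds. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Momentum under Spectral Information}
For quadratics, optimal rates follow from polynomial approximation and potential theory~\cite{nemirovsky,dtt}. Goujaud \emph{et al.}~\cite{goujaud} attain them with cyclical steps for positive bands, and Azizian \emph{et al.}~\cite{azizian} exploit spectral shapes in games. For non-quadratic problems, the accelerated guarantees in these two papers are local. So is the guarantee for accelerated high-index saddle dynamics~\cite{hisd}.

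Global results are known for strongly convex objectives with fixed subspaces. Oymak~\cite{oymak} treats two weakly coupled subspaces. Kelner \emph{et al.}~\cite{bsls} treat sums of functions on orthogonal subspaces, using a recursion with momentum at every scale, and prove a nearly matching lower bound through Green's functions. Their method is the closest in form to ours. Our subject is negative curvature, which these results exclude.

\subsection{Saddle Points without Convexity}
The two-interval class is studied in~\cite{szz}, where Theorem~D.1 is an endpoint-sensitive deterministic lower bound. We claim no priority for that class, for its lower bound, or for unaccelerated linear convergence on it.

It is known that proximal regularization can restore monotonicity. This underlies work on cohypomonotone operators~\cite{cp} and saddle envelopes~\cite{grimmer}, and Lemma~\ref{lem:virtual} is an instance of it. The difficulty is that the required proximal step is itself a nonconvex problem. First-order results such as~\cite{akw} avoid this by assuming a cohypomonotonicity constant below $1/L$. That assumption fails for every $L$-Lipschitz gradient field with a negative Hessian eigenvalue. In our hierarchy, the lower tiers compute this step.

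We also use several standard tools: Nesterov's method~\cite{nesterov} with relative errors in the style of~\cite{ms}; accumulated regularization for making gradients small~\cite{az,loz}; the relax-and-extrapolate pattern of projective integration~\cite{gk}; and the principle that near-isometries are nearly linear~\cite{john}. We prove the versions we need.

\begin{table}[t]
\centering
\caption{Key Notations}
\begin{tabular}{ll}
\hline
$S$ & set containing all Hessian eigenvalues\\
$\rho_i,\sigma_i$ & ratio and set of signs of range $i$\\
$Q,\chi$ & Krylov factor and overlap factor\\
$D=\lambda\Sigma$ & shift of the current tier\\
$\bar D,\Lambda$ & shift of the tier below and its norm\\
$R,x_p$ & residual of the current tier and its zero\\
$F$ & virtual objective of the current tier\\
$\nu,\ell$ & curvature bounds of $F$\\
\hline
\end{tabular}
\end{table}

\section{HierSaddle Problem Formulation}\label{sec:alg}

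\subsection{Overview}
We have a gradient oracle for $f:\R^d\to\R$, a point $x_0$, and $\varepsilon\in(0,1/2]$. The goal is to query a point $x$ with
\begin{equation}\label{eq:goal}
\nm{\nabla f(x)}\le\varepsilon\nm{\nabla f(x_0)}.
\end{equation}
We count oracle calls in the worst case over all dimensions. Throughout, $\log$ has base two, and $C$ and $O(\cdot)$ denote universal constants.

Let $0<a_0<\dots<a_m$ be integer powers of two. \emph{Range} $i$ is $[a_{i-1},a_i]$. It has ratio $\rho_i=a_i/a_{i-1}$ and a set of signs $\sigma_i\subseteq\{+1,-1\}$. We call it \emph{empty}, \emph{one-signed} or \emph{two-signed} according to $|\sigma_i|$. The first and last ranges are not empty, and no two consecutive ranges are empty. Define
\[
S=\bigcup_{i=1}^m\bigcup_{e\in\sigma_i}e\,[a_{i-1},a_i].
\]
Any finite union of compact intervals avoiding zero can be rounded outward to this form. The two quantities that govern the complexity are
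\begin{gather}
Q=\prod_{i=1}^m q_i,\qquad
q_i=\begin{cases}\log\rho_i,&|\sigma_i|=0,\\ \sqrt{\rho_i},&|\sigma_i|=1,\\ \rho_i,&|\sigma_i|=2,\end{cases}\\
\chi=\prod_{i:\,|\sigma_i|=2}\rho_i(1+\log\rho_i)^3 .
\end{gather}

\begin{assumption}\label{as:main}
The function $f$ is $C^2$, and for every $x\in\R^d$ all eigenvalues of $\nabla^2f(x)$ lie in the known set $S$.
\end{assumption}

We call $f$ a \emph{game} if, in addition, it is convex in a known first block of coordinates and concave in the remaining block. In that case $J=\mathrm{diag}(I,-I)$ denotes the corresponding sign matrix, and $J\nabla f$ is monotone.

\subsection{Shifts and Solvers}
A \emph{shift} is a matrix $D=\lambda\Sigma$ with $\lambda>0$ and $\Sigma=\pm I$. For games we also allow $\Sigma=J$. A shift is \emph{admissible} if
\begin{equation}\label{eq:adm}
\nm{(\nabla^2f(x)+D)^{-1}}\le 2/\lambda\quad\text{for all }x .
\end{equation}
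For a target $p\in\R^d$, the residual $R(x)=\nabla f(x)+Dx-p$ then has a unique zero $x_p$ (Section~\ref{sec:prelim}). A \emph{$D$-solver} takes any target $p$ and any start $z$. It returns a point $y$, together with $\nabla f(y)$, such that
\begin{equation}\label{eq:solver}
\nm{R(y)}\le\tfrac{\lambda}{4}\nm{z-x_p}.
\end{equation}

A \emph{tier} builds a $D$-solver from a $\bar D$-solver, called the \emph{lower solver}. Both shifts are admissible, and $\Lambda=\nm{\bar D}\ge2\lambda$. We write
\[
B=\bar D-D,\qquad \nu=\lambda/3,\qquad \ell=6\Lambda .
\]
The tier accesses the lower solver through the operation $\Probe_\theta(w,t)$, where $w,t\in\R^d$ and $0<\theta<1$. This operation starts at $w-B^{-1}t$ and calls the lower solver $\lceil\log(12/\theta)\rceil$ times with target $p+Bw$. Each call starts from the previous output. It reports the last output $y$, the residual $R(y)$, and the point $w'=y+B^{-1}R(y)$.

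\begin{algorithm}[t]\small
\caption{Momentum tier and game tier.}\label{alg:mom}
\textbf{Input}: target $p$, start $z$
\begin{algorithmic}[1]
\STATE $z_0\gets z$, \ $c_0(\cdot)\gets0$, \ $N\gets\lfloor\log(\ell/\nu)\rfloor$
\FOR{$j=0,\dots,N-1$}
\STATE $\alpha_j\gets2^j\nu$, \ $u_0\gets z_j$, \ $v_0\gets z_j$
\STATE momentum: $n\gets\lceil32\sqrt{\ell/\alpha_j}\rceil$; \ game: $n\gets\lceil80\ell/\alpha_j\rceil$
\FOR{$k=1,\dots,n$}
\STATE momentum: $w\gets u_{k-1}+\frac{2}{k+1}(v_{k-1}-u_{k-1})$\\ game: $w\gets u_{k-1}$
\STATE obtain $y,w'$ from $\Probe_{1/10}(w,-\Sigma c_j(w))$
\STATE $g\gets\Sigma R(y)+c_j(w')$
\STATE momentum: $u_k\gets w'-\frac{g}{2\ell}$, \ $v_k\gets v_{k-1}-\frac{kg}{8\ell}$\\ game: $u_k\gets w-\frac{g}{4\ell}$
\ENDFOR
\STATE $z_{j+1}\gets u_n$, \ $c_{j+1}(\cdot)\gets c_j(\cdot)+\alpha_j(\cdot-z_{j+1})$
\ENDFOR
\RETURN $y$ from $\Probe_{1/10}(z_N,0)$
\end{algorithmic}
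\end{algorithm}

\subsection{HierSaddle Algorithm}
There are four kinds of tier. Each receives a target $p$ and a start $z$.

\subsubsection{Momentum and game tiers}
These are given in Algorithm~\ref{alg:mom}. A momentum tier crosses a one-signed range. A game tier crosses a two-signed range when $f$ is a game.

\subsubsection{Pair tier}
This tier connects any two admissible shifts, without acceleration. Let $\theta=\nu/(72\ell)$, and let $G(w)$ be the residual reported by $\Probe_\theta(w,0)$. Starting from $w=z$, repeat the following $\lceil24(\ell/\nu)^2\ln(12\ell^2/\nu^2)\rceil$ times. Set $u=0$, apply
\begin{equation}\label{eq:inner}
u\gets\big(G(w+u)+G(w-u)\big)/(4\ell)
\end{equation}
$\lceil\log(12\ell/\nu)\rceil$ times, and then set
\begin{equation}\label{eq:outer}
w\gets w-\big(G(w+u)-G(w-u)\big)/(4\ell).
\end{equation}
Finally, return $y$ from $\Probe_\theta(w,0)$.

\subsubsection{Gap tier}
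This tier crosses an empty range, with $D=\lambda I$, $\bar D=\Lambda I$ and $\tau=\Lambda/\lambda$ a power of two. Let $T(x)$ be the result of $18$ chained calls of the lower solver, started at $x$, with target $p+(\Lambda-\lambda)x$. To \emph{relax} a point is to apply $T$ to it $1+\log\tau$ times. The tier relaxes $z$, applies the extrapolation
\begin{equation}\label{eq:extra}
x\gets x+\tau\,(T(x)-x)
\end{equation}
once, relaxes again, and returns the result.

\subsubsection{The hierarchy}
Let $K\ge32$ be a sufficiently large universal power of two. Range $i$ is \emph{served} if $\rho_i\ge K^3$ and either $|\sigma_i|\le1$ or $f$ is a game. It then receives a tier from the shift $(a_i/K)\Sigma_i$ to the shift $Ka_{i-1}\Sigma_i$:
\begin{itemize}
\item a gap tier with $\Sigma_i=I$, if the range is empty;
\item a momentum tier with $\Sigma_i=eI$, if $\sigma_i=\{e\}$;
\item a game tier with $\Sigma_i=J$, if it is two-signed.
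\end{itemize}
Add the shifts $8a_mI$ and $(a_0/8)I$, and order all shifts by decreasing norm. Join each consecutive pair that is not yet joined by a pair tier. The solver for $8a_mI$ is the gradient step $y=z-R(z)/(8a_m)$.

HierSaddle obtains $x_{k+1}$ from the $(a_0/8)I$-solver with start $x_k$ and target $(a_0/8)x_k$. It uses no function values, and all its coefficients are fixed in advance.

\section{Convergence Analysis of HierSaddle}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelim}
Assumption~\ref{as:main} holds throughout. We use Hadamard's global inverse theorem~\cite{plastock}: \emph{a $C^1$ map of $\R^d$ into itself whose Jacobian has an inverse of norm at most $c$ everywhere is a diffeomorphism with a $c$-Lipschitz inverse.}

By \eqref{eq:adm}, the zero $x_p$ exists, is unique, and satisfies $\nm{y-x_p}\le(2/\lambda)\nm{R(y)}$ for all $y$. Hence $k\ge1$ chained calls of a $D$-solver, started at $z$, give
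\begin{equation}\label{eq:chain}
\nm{y-x_p}\le\tfrac2\lambda\nm{R(y)}\le2^{-k}\nm{z-x_p}.
\end{equation}
An operator $\mathcal A$ is \emph{$c$-cocoercive} if $\ip{\mathcal Ax-\mathcal Ay}{x-y}\ge c\nm{\mathcal Ax-\mathcal Ay}^2$ for all $x,y$.

\subsection{Virtual Update}
Fix a tier and a target $p$. Let $X(w)$ be the exact solution of $\nabla f(x)+\bar Dx=p+Bw$. This is the \emph{virtual update}: the point that a probe at $w$ would return if the lower solver were exact.

\begin{lemma}\label{lem:virtual}
There is a $C^2$ function $F$ with $\nabla F(w)=R(X(w))$ and $\nabla F(x_p)=0$. It has the following properties.
\begin{enumerate}
\item[(a)] All eigenvalues of $\nabla^2F$ have modulus in $[\nu,\ell]$.
\item[(b)] The output of $\Probe_\theta(w,t)$ satisfies $R(y)=\nabla F(w')$ and $\nm{w'-w}\le\theta\nm{\nabla F(w)-t}/\ell$.
\item[(c)] If $D=e\lambda I$, $\bar D=e\Lambda I$ with $e=\pm1$, and $S$ is disjoint from $-e[\lambda,\Lambda]$, then $eF$ is $\nu$-strongly convex.
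\item[(d)] In case (c), and also for games with $D=\lambda J$ and $\bar D=\Lambda J$, the operator $\Sigma\nabla F$ is $\nu$-strongly monotone and $(1/\ell)$-cocoercive.
\end{enumerate}
\end{lemma}

Part (c) is the source of acceleration. For $e=1$, an eigenvalue $h$ of $\nabla^2f$ becomes the eigenvalue
\begin{equation}\label{eq:mobius}
(\Lambda-\lambda)\,\frac{h+\lambda}{h+\Lambda}
\end{equation}
of $\nabla^2F$. This is positive both when $h>-\lambda$ and when $h<-\Lambda$. Part (b) says that a real probe returns an \emph{exact} gradient of $F$ at a nearby point. For this reason a momentum tier needs only constant accuracy from the tier below.

A gap tier uses a family of virtual updates, restarted at the current point $x$. For $s\in[1/\Lambda,1/\lambda]$, define $y_s$ and $g_s$ by
\begin{equation}\label{eq:path}
g_s=\nabla f(y_s)+\lambda x-p=(x-y_s)/s .
\end{equation}
Then $T(x)$ approximates $y_{1/\Lambda}$, while $y_{1/\lambda}=x_p$. The next lemma shows that this path is almost straight.

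\begin{lemma}\label{lem:path}
Suppose that $\Lambda/\lambda$ is a power of two and that no $h\in S$ has $\lambda/K<|h|<K\Lambda$. Then \eqref{eq:path} has a unique solution, and
\begin{gather*}
\nm{g_s}\le2\nm{R(x)},\qquad \nm{x-y_s}\le3\nm{x-x_p},\\
\nm{g_{1/\Lambda}-g_{1/\lambda}}\le CK^{-1/4}\nm{R(x)}.
\end{gather*}
\end{lemma}
The two lemmas are proved in Appendices~\ref{app:virtual} and~\ref{app:path}.

\subsection{Convergence Analysis}
We first bound the cost of each tier, measured in calls of its lower solver.

\begin{theorem}\label{thm:mom}
Under the hypothesis of Lemma~\ref{lem:virtual}(c), the momentum tier is a $D$-solver of cost $O(\sqrt{\Lambda/\lambda})$. For a game with $D=\lambda J$ and $\bar D=\Lambda J$, the game tier is a $D$-solver of cost $O(\Lambda/\lambda)$.
\end{theorem}
\begin{proof}[Proof sketch]
Each stage reduces the distance to the zero of a regularized virtual operator by a factor of eight. The regularization doubles between stages, so the costs and the accumulated bias both form geometric series. See Appendix~\ref{app:mom}.
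\end{proof}

\begin{theorem}\label{thm:pair}
For any admissible shifts with $\rho=\Lambda/\lambda\ge2$, the pair tier is a $D$-solver of cost $O(\rho^2(1+\log\rho)^3)$.
\end{theorem}
\begin{proof}[Proof sketch]
Update \eqref{eq:outer} is an inexact gradient step on a smooth merit function comparable to $\nm{\nabla F}^2/\ell$. See Appendix~\ref{app:pair}.
\end{proof}

\begin{theorem}\label{thm:gap}
Under the hypotheses of Lemma~\ref{lem:path}, with $K$ sufficiently large and $\Lambda/\lambda\ge32$, the gap tier is a $D$-solver of cost $O(\log(\Lambda/\lambda))$.
\end{theorem}
\begin{proof}[Proof sketch]
Relaxation reduces the residual to $O(\lambda)$ times the initial distance from $x_p$. By Lemma~\ref{lem:path}, the extrapolation then lands close to $x_p$. See Appendix~\ref{app:gap}.
\end{proof}

Multiplying these costs gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, from any $x_0$, HierSaddle achieves \eqref{eq:goal} with at most
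\[
C^m\,Q\,\chi\,\log(1/\varepsilon)
\]
gradient evaluations. If $f$ is a game, $C^mQ\log(1/\varepsilon)$ evaluations suffice.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Optimality of HierSaddle}\label{sec:lower}

\subsection{Lower Bound}
The next theorem applies the classical method of~\cite{nemirovsky,dtt} to arbitrary patterns of signs. Positive bands were treated in~\cite{bsls}, and one band of each sign in~\cite{szz}.

\begin{theorem}\label{thm:lower}
Any deterministic method that uses values and gradients, and achieves \eqref{eq:goal} for all quadratics satisfying Assumption~\ref{as:main}, needs at least
\[
4^{-m-1}\,Q\,\log(1/\varepsilon)
\]
queries in the worst case. If $S=-S$, the same bound holds for quadratic games.
\end{theorem}
\begin{proof}[Proof sketch]
Take a polynomial bounded by one on $S$. The logarithm of its maximum on a disc drops by a factor $q_i/4$ when the radius shrinks across range $i$. A resisting rotation turns this estimate into an oracle bound. See Appendix~\ref{app:lower}.
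\end{proof}

Thus, for fixed $m$ and bounded $\chi$, the complexity of the whole nonconvex class is $\Theta(Q\log(1/\varepsilon))$. Its hardest members are quadratics, up to a constant factor.

\subsection{Comparison on Two Intervals}
\begin{corollary}\label{cor:two}
Consider $C^2$ functions with Hessian spectrum in $[-L_-,-\mu_-]\cup[\mu_+,L_+]$, where $\kappa_\pm=L_\pm/\mu_\pm\ge4$. Set
\[
\omega=\frac{\min\{L_+,L_-\}}{\max\{\mu_+,\mu_-\}},\quad
Q_2=\sqrt{\kappa_+\kappa_-}\,\max\Big\{1,\log\frac1\omega\Big\},
\]
and $\bar\omega=\max\{2,\omega\}$. The deterministic complexity of \eqref{eq:goal} is
\[
\Omega\big(Q_2\log\tfrac1\varepsilon\big)\quad\text{and}\quad O\big(Q_2\,\bar\omega\log^3\bar\omega\,\log\tfrac1\varepsilon\big).
\]
For games it is $O(Q_2\log(1/\varepsilon))$.
\end{corollary}
\begin{proof}
Round the endpoints to powers of two, outward for Theorem~\ref{thm:main} and inward for Theorem~\ref{thm:lower}. Both intervals stay nondegenerate because $\kappa_\pm\ge4$. We get $m\le3$, $Q=\Theta(Q_2)$ and $\chi=O(\bar\omega\log^3\bar\omega)$.
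\end{proof}

Since $\omega\le\min\{\kappa_+,\kappa_-\}$, the corollary determines the complexity whenever one of the two bands is well conditioned, wherever that band lies. For $[-4h,-h]\cup[\mu,L]$ with $\mu\le h\le L/4$, it equals $\Theta(\sqrt\kappa\log(1/\varepsilon))$. The hierarchy then has three essential tiers. A lower momentum tier costs $O(\sqrt{L/h})$, a pair tier crosses the negative band at constant cost, and an upper momentum tier costs $O(\sqrt{h/\mu})$.

For games with $L_+=L_-=L$, the bound is $O((L/\sqrt{\mu_+\mu_-})\log(1/\varepsilon))$. Kovalev and Gasnikov~\cite{kg} obtained this optimal rate assuming $\mu_+$-strong convexity in the first block and $\mu_-$-strong concavity in the second. For $C^2$ games, the spectral condition is enough, and neither block needs to be strongly curved.

\section{Conclusion}
Nested momentum accelerates the search for a stationary point of a nonconvex function, because each momentum tier works on a convex virtual objective. This yields the optimal deterministic complexity for a fixed number of bands with bounded overlap, and the Krylov rate for games with any overlap. Our constants are very large, and the spectral assumption is global. The main remaining question is whether a long two-signed range of ratio $\rho$ costs $\rho$, $\rho^2$, or something in between for nonconvex functions.

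\appendices

\section{Proof of Lemma~\ref{lem:virtual}}\label{app:virtual}
The singular values of $B$ lie in $[\Lambda/2,3\Lambda/2]$. The map
\[
W(x)=x+B^{-1}R(x)=B^{-1}(\nabla f(x)+\bar Dx-p)
\]
is a diffeomorphism by Hadamard's theorem, and $X=W^{-1}$. Hence $R(X(w))=B(w-X(w))$. With $H=\nabla^2f(X(w))$, the Jacobian of this map is
\begin{equation}\label{eq:hess}
B-B(H+\bar D)^{-1}B=(H+D)(H+\bar D)^{-1}B .
\end{equation}
The left side is symmetric, so the map is a gradient $\nabla F$. Since $W(x_p)=x_p$, we have $\nabla F(x_p)=0$.

(a) The left side of \eqref{eq:hess} has norm at most $\frac32\Lambda+\frac94\Lambda^2\cdot\frac2\Lambda=\ell$. The inverse of the right side is $B^{-1}+(H+D)^{-1}$. Its norm is at most $2/\Lambda+2/\lambda\le1/\nu$.

(b) We have $w'=W(y)$, so $\nabla F(w')=R(y)$. Since $X(w)=w-B^{-1}\nabla F(w)$, the probe starts within $(2/\Lambda)\nm{\nabla F(w)-t}$ of $X(w)$. The lower solver's residual at $y$ is $B(w'-w)$. After $k$ calls, \eqref{eq:chain} bounds its norm by $2^{-k}\nm{\nabla F(w)-t}$. Therefore $\nm{w'-w}\le12\cdot2^{-k}\nm{\nabla F(w)-t}/\ell$.

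(c) By \eqref{eq:hess}, the eigenvalues of $e\nabla^2F$ are $(\Lambda-\lambda)(h+e\lambda)/(h+e\Lambda)$ with $h\in S$. They are positive by hypothesis, so (a) places them in $[\nu,\ell]$.

(d) In case (c), these are standard properties of the gradient of a smooth strongly convex function. For games, let $\beta=\Lambda-\lambda\in[\lambda,\ell]$, so that $B=\beta J$. Let $\Delta w$, $\Delta x$ and $\Delta a$ be the differences of $w$, $X(w)$ and $J\nabla F(w)$ between two points. Then $\Delta w=\Delta x+\Delta a/\beta$. Since $JR$ is $\lambda$-strongly monotone,
\[
\ip{\Delta a}{\Delta w}\ge\lambda\nm{\Delta x}^2+\nm{\Delta a}^2/\beta .
\]
The right side is at least $\nm{\Delta a}^2/\ell$, and also at least $\frac\lambda2\nm{\Delta w}^2$. \qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
\emph{Step 1: approximate orthogonality.} Let $P:\R^d\to\R^d$ be $C^1$ with $P(0)=0$. Suppose that its Jacobian is everywhere symmetric, with eigenvalues within $\delta\le1/4$ of $\{0,1\}$. We claim that, for $\nm u,\nm v\le r$,
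\begin{equation}\label{eq:orth}
\ip{P(u)}{v-P(v)}=O(\sqrt\delta\,r^2).
\end{equation}
Put $U=2P-\mathrm{Id}$. The singular values of its Jacobian lie in $[1-2\delta,1+2\delta]$. By Hadamard's theorem, $U$ changes every distance by a factor in that interval. Polarization gives
\begin{equation}\label{eq:polar}
\ip{U(u')}{U(v')}=\ip{u'}{v'}+O(\delta r^2)
\end{equation}
for all $\nm{u'},\nm{v'}\le r$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, expanding the square and using \eqref{eq:polar} in each term yields
\[
\nm{U(\alpha u+\beta v)-\alpha U(u)-\beta U(v)}^2=O(\delta r^2).
\]
The integral of $U$ around the triangle $0,u,v$ is therefore
\[
\tfrac12\big(\ip{U(u)}{v}-\ip{u}{U(v)}\big)+O(\sqrt\delta\,r^2).
\]
This integral is zero, because $U$ is a gradient. Now \eqref{eq:orth} follows from \eqref{eq:polar} and the identity
$4\ip{P(u)}{v-P(v)}=\ip{u+U(u)}{v-U(v)}$.

\emph{Step 2: the first two bounds.} Let $\Pi_s$ be the inverse of the map $y\mapsto y+s(\nabla f(y)+\lambda x-p)$. Every $h\in S$ satisfies $|sh|\le s\lambda/K$ or $|sh|\ge Ks\Lambda$. So $1/(1+sh)$ is within
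\[
\delta_s=(2/K)\max\{s\lambda,\,1/(s\Lambda)\}\le1/4
\]
of $\{0,1\}$. By Hadamard's theorem, $\Pi_s$ exists and is $2$-Lipschitz. Write $g_0=R(x)$. Then
\[
\Pi_s(x)=y_s,\qquad \Pi_s(x+sg_0)=x,
\]
and $\Pi_s(x_p+s\lambda(x-x_p))=x_p$. The first two identities give $\nm{g_s}\le2\nm{g_0}$. The first and third give $\nm{y_s-x_p}\le2\nm{x-x_p}$, and hence the second bound.

\emph{Step 3: the third bound.} Fix $s$ with $1/\Lambda\le s\le1/(2\lambda)$. Let $P(u)=\Pi_s(x+sg_0+u)-x$. For $t\in\{s,2s\}$, set $u_t=(s-t)g_t-sg_0$. Then $\nm{u_t}\le3s\nm{g_0}$ and $x+sg_0+u_t=y_t+sg_t$. It follows that
\[
P(u_t)=-tg_t,\qquad u_t-P(u_t)=s(g_t-g_0).
\]
By \eqref{eq:orth}, $\ip{g_t}{g_{t'}-g_0}=O(\sqrt{\delta_s}\nm{g_0}^2)$ for all $t,t'\in\{s,2s\}$. The quantity $\nm{g_s-g_{2s}}^2$ is a signed sum of these four inner products. Hence $\nm{g_s-g_{2s}}=O(\delta_s^{1/4}\nm{g_0})$. Summing over $s=2^j/\Lambda$ gives two geometric series, with total $O(K^{-1/4}\nm{g_0})$. \qed

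\section{Proof of Theorem~\ref{thm:mom}}\label{app:mom}
For $0\le j\le N$, let $\alpha_j=2^j\nu\le\ell$ and $\mathcal A_j=\Sigma\nabla F+c_j$. The affine map $c_j$ has slope $\alpha_j-\nu$. By Lemma~\ref{lem:virtual}(d), $\mathcal A_j$ is $\alpha_j$-strongly monotone and $1/(2\ell)$-cocoercive. Let $z_j^*$ be its zero and $r_j=\nm{z_j-z_j^*}$, so that $r_0=\nm{z-x_p}$.

By Lemma~\ref{lem:virtual}(b), each probe in stage $j$ gives $g=\mathcal A_j(w')$ and $\nm{w'-w}\le\nm{\mathcal A_j(w)}/(10\ell)$. Since $\mathcal A_j$ is $2\ell$-Lipschitz, $\nm{\mathcal A_j(w)}\le\frac54\nm g$. Thus
\begin{equation}\label{eq:close}
\nm{w'-w}\le\nm g/(8\ell).
\end{equation}
We first prove, for both tiers, that
\begin{equation}\label{eq:stage}
\nm{z_{j+1}-z_j^*}\le r_j/8 .
\end{equation}

\emph{Momentum tier.} Here $\mathcal A_j=\nabla\varphi$, where $\varphi$ is $\alpha_j$-strongly convex and $2\ell$-smooth. Normalize $\varphi(z_j^*)=0$. Smoothness, convexity and \eqref{eq:close} give, for every $u$,
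\begin{align}
\varphi(u_k)&\le\varphi(u)+\ip g{w'-u}-\nm g^2/(4\ell)\nonumber\\
&\le\varphi(u)+\ip g{w-u}-\nm g^2/(8\ell).\label{eq:desc}
\end{align}
Let $b_k=k/(8\ell)$ and $A_k=k(k+1)/(16\ell)$. Then $A_k=A_{k-1}+b_k$ and $A_kw=A_{k-1}u_{k-1}+b_kv_{k-1}$. Add \eqref{eq:desc} at $u=u_{k-1}$ and at $u=z_j^*$, with weights $A_{k-1}$ and $b_k$:
\[
A_k\varphi(u_k)-A_{k-1}\varphi(u_{k-1})\le b_k\ip g{v_{k-1}-z_j^*}-\tfrac{A_k}{8\ell}\nm g^2 .
\]
Since $v_k=v_{k-1}-b_kg$ and $b_k^2/2\le A_k/(8\ell)$, the quantity $A_k\varphi(u_k)+\frac12\nm{v_k-z_j^*}^2$ does not increase. Hence $\varphi(u_n)\le8\ell r_j^2/n^2$. Strong convexity gives $\nm{u_n-z_j^*}^2\le16\ell r_j^2/(\alpha_jn^2)\le r_j^2/64$.

\emph{Game tier.} Combine cocoercivity and strong monotonicity with weights $3/4$ and $1/4$, and use \eqref{eq:close}:
\begin{align*}
\ip g{w-z_j^*}&\ge\tfrac{1}{4\ell}\nm g^2+\tfrac{\alpha_j}{4}\nm{w'-z_j^*}^2\\
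&\ge\tfrac{1}{8\ell}\nm g^2+\tfrac{\alpha_j}{8}\nm{w-z_j^*}^2 .
\end{align*}
The second line uses $\nm{w'-z_j^*}^2\ge\frac12\nm{w-z_j^*}^2-\nm{w'-w}^2$ and $\alpha_j\le\ell$. So each step multiplies the squared distance to $z_j^*$ by at most $1-\alpha_j/(16\ell)$. After $n$ steps the factor is at most $\exp(-5)<1/64$.

\emph{Combining the stages.} We have $\mathcal A_j(z_{j+1}^*)=\alpha_j(z_{j+1}-z_{j+1}^*)$. Monotonicity gives $\ip{z_{j+1}-z_{j+1}^*}{z_{j+1}^*-z_j^*}\ge0$, and hence $r_{j+1}\le\nm{z_{j+1}-z_j^*}$. By \eqref{eq:stage}, $r_j\le8^{-j}r_0$ and $\nm{z_N-z_j}\le\frac97\,8^{-j}r_0$. Since $\ell<2^{N+1}\nu$ and $N\ge5$,
\begin{align*}
\nm{\nabla F(z_N)}&\le2\ell r_N+\sum_{j=1}^N\alpha_{j-1}\nm{z_N-z_j}\\
&\le\big(4^{1-N}+\tfrac3{14}\big)\nu r_0\le\nu r_0/2 .
\end{align*}
The last probe returns $\nm{R(y)}\le1.1\nm{\nabla F(z_N)}\le\lambda r_0/4$, which is \eqref{eq:solver}. Each probe makes seven calls, and the stage lengths decrease geometrically. This gives the stated costs. \qed

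\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
Define
\[
M(w)=\max_u\big\{F(w+u)-F(w-u)-2\ell\nm u^2\big\}.
\]
The expression in braces is strongly concave in $u$. Its maximizer $u^*=u^*(w)$ satisfies
\begin{equation}\label{eq:fix}
4\ell u^*=\nabla F(w+u^*)+\nabla F(w-u^*),
\end{equation}
and $\nabla M(w)=\nabla F(w+u^*)-\nabla F(w-u^*)$. By \eqref{eq:fix}, $u^*$ is $1$-Lipschitz in $w$, so $M$ is $4\ell$-smooth.

Let $\gamma=\nm{\nabla F(w)}$. Equation \eqref{eq:fix} gives $\gamma/(3\ell)\le\nm{u^*}\le\gamma/\ell$. Also, $F(w+u)-F(w-u)$ is within $\ell\nm u^2$ of $2\ip{\nabla F(w)}u$, so
\begin{equation}\label{eq:merit}
\gamma^2/(3\ell)\le M(w)\le\gamma^2/\ell .
\end{equation}
By Lemma~\ref{lem:virtual}(a) and Hadamard's theorem,
\begin{equation}\label{eq:pl}
\nm{\nabla M(w)}\ge2\nu\nm{u^*}\ge2\nu\gamma/(3\ell).
\end{equation}

Lemma~\ref{lem:virtual}(a,b) gives $\nm{G-\nabla F}\le\theta\nm{\nabla F}$ pointwise. Let $d_j$ be the distance from $u$ to $u^*$ after $j$ updates \eqref{eq:inner}, so $d_0\le\gamma/\ell$. If $d_j\le\gamma/\ell$, then $\nm{\nabla F(w\pm u)}\le3\gamma$, and therefore
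\[
d_{j+1}\le d_j/2+3\theta\gamma/(2\ell)\le\gamma/\ell .
\]
By induction, $d_j\le(2^{-j}+3\theta)\gamma/\ell$. At the final index $j$, the vector $\hat g=G(w+u)-G(w-u)$ satisfies
\[
\nm{\hat g-\nabla M(w)}\le2\ell d_j+6\theta\gamma\le\frac{\nu\gamma}{3\ell}\le\frac{\nm{\nabla M(w)}}2 .
\]
Smoothness, \eqref{eq:merit} and \eqref{eq:pl} now give
\begin{align*}
M\big(w-\tfrac{\hat g}{4\ell}\big)&\le M(w)-\frac{\nm{\nabla M(w)}^2-\nm{\hat g-\nabla M(w)}^2}{8\ell}\\
&\le\big(1-\nu^2/(24\ell^2)\big)M(w).
\end{align*}
Let $r=\nm{z-x_p}$. Initially $M\le\ell r^2$. At the end, $M\le\nu^2r^2/(12\ell)$, so $\gamma\le\nu r/2$. The last probe returns $\nm{R(y)}\le(1+\theta)\nu r/2\le\lambda r/4$. There are $O(\rho^2\log\rho)$ outer steps, each with $O(\log\rho)$ probes of $O(\log\rho)$ calls. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Choose $K$ so that the factor $CK^{-1/4}$ in Lemma~\ref{lem:path} is at most $\eta=2^{-17}$. For a point $x$, define
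\[
r(x)=\nm{x-x_p},\qquad \Gamma(x)=\nm{R(x)}/\lambda,
\]
and $\Delta(x)=\tau\nm{x-y_{1/\Lambda}}=\nm{g_{1/\Lambda}}/\lambda$. Since $g_{1/\lambda}=\lambda(x-x_p)$, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:delta}
\Delta\le\min\{2\Gamma,\ 3\tau r,\ r+\eta\Gamma\}.
\end{equation}
By \eqref{eq:chain}, $\nm{T(x)-y_{1/\Lambda}}\le2^{-18}\Delta(x)/\tau$. Likewise, the lower solver's residual $\xi$ at $T(x)$ has norm at most $2^{-19}\lambda\Delta(x)$. Since $R(T(x))=\xi-(\Lambda-\lambda)(T(x)-x)$, we obtain
\begin{equation}\label{eq:T}
\nm{T(x)-x}\le2\Delta(x)/\tau,\qquad\Gamma(T(x))\le2\Delta(x).
\end{equation}

\emph{Relaxation.} Let $r_j$ and $\Delta_j$ be the values after $j$ applications of $T$. By \eqref{eq:delta}, \eqref{eq:T} and $\tau\ge32$,
\begin{gather*}
r_{j+1}\le r_j+2\Delta_j/\tau,\\
\Delta_{j+1}\le r_{j+1}+2\eta\Delta_j\le r_j+\Delta_j/2 .
\end{gather*}
Hence $V_j=r_j+4\Delta_j/\tau$ satisfies $V_{j+1}\le(1+4/\tau)V_j$ and $V_0\le13r_0$. Put $n=\log\tau$. Since $4n/\tau\le5/8$, we have $r_j\le V_j\le26r_0$ for $j\le n$. Therefore $\Delta_n\le\Delta_0/\tau+52r_0\le55r_0$. By \eqref{eq:T}, the relaxed point has $\Gamma\le110r_0$.

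\emph{Extrapolation.} The point $x^+$ produced by \eqref{eq:extra} satisfies
\[
x^+-x_p=(g_{1/\lambda}-g_{1/\Lambda})/\lambda+\tau\,(T(x)-y_{1/\Lambda}).
\]
So $r(x^+)\le\eta\Gamma(x)+2^{-18}\Delta(x)\le2^{-16}\Gamma(x)$.

The output of the tier thus has $\Gamma\le110^2\,2^{-16}r(z)\le r(z)/4$, which is \eqref{eq:solver}. It makes $18(2\log\tau+3)$ calls. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Admissibility.} For $h\in S$ we have $|h+8a_m|\ge7a_m$ and $|h+a_0/8|\ge7a_0/8$. So the two extreme shifts are admissible. If a served range has $\Sigma_i=eI$, then $S$ is disjoint from $-e(a_{i-1},a_i)$. Its two shifts have norms in $[2a_{i-1},a_i/2]$, so they satisfy \eqref{eq:adm}. For a game, $J(\nabla^2f+\lambda J)$ has symmetric part at least $\lambda I$, so every $\lambda J$ is admissible.

Consecutive shifts have norm ratio at least two. In a served range the ratio is $\rho_i/K^2\ge K$, which is a power of two. The hypotheses of Theorems~\ref{thm:mom}--\ref{thm:gap} therefore hold wherever they are used.

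\emph{Lowest solver.} Let $\lambda=8a_m$ and $y=z-R(z)/\lambda$. Then $R(y)=\nabla f(y)-\nabla f(z)$, so
\[
\nm{R(y)}\le\nm{R(z)}/8\le\tfrac9{64}\lambda\nm{z-x_p}.
\]
This is a solver that uses two gradient evaluations.

\emph{Outer iteration.} Let $\lambda=a_0/8$, $p=\lambda x_k$ and $r=\nm{x_k-x_p}$. Since $R(x_k)=\nabla f(x_k)$, Hadamard's theorem gives $r\le\nm{\nabla f(x_k)}/(7\lambda)$. By \eqref{eq:chain},
\begin{align*}
\nm{\nabla f(x_{k+1})}&\le\nm{R(x_{k+1})}+\lambda\nm{x_{k+1}-x_k}\\
&\le\tfrac74\lambda r\le\tfrac14\nm{\nabla f(x_k)} .
\end{align*}
So $\lceil\frac12\log(1/\varepsilon)\rceil\le\log(1/\varepsilon)$ iterations suffice.

\emph{Cost.} One iteration costs twice the product of the tier costs. A served range contributes $O(q_i)$. There are at most $m+1$ pair tiers. The ratio of each is at most $K^2$ times the product of $\rho_i$ over the unserved ranges that it crosses. The function $\phi(\rho)=\rho^2(1+\log\rho)^3$ is increasing and submultiplicative on $[1,\infty)$. Hence the pair tiers together contribute at most $C^m\prod_{i\text{ unserved}}\phi(\rho_i)$.

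If $\rho_i<K^3$, then $\phi(\rho_i)=O(1)=O(q_i)$. Every other unserved range is two-signed, and $\phi(\rho_i)$ equals $q_i$ times its factor in $\chi$. For games there are no ranges of this second kind. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Step 1: polynomials.} Let $P$ have degree at most $n\ge1$, with $|P|\le1$ on $S$. The function $\psi=\frac1n\log\max\{1,|P|\}$ is continuous and subharmonic on $\mathbb C$, and it vanishes on $S$. Let $\Psi(r)=\max_{|z|\le r}\psi(z)$. We show that
\begin{equation}\label{eq:growth}
\Psi(a_m)\le4,\qquad\Psi(a_{i-1})\le4\Psi(a_i)/q_i .
\end{equation}
Reflecting $z\mapsto-z$ when needed, we may take the intervals used below to be positive.

The Green's function of $[a/2,a]$ is $\mathcal G_a(z)=\log|\xi+\sqrt{\xi^2-1}|$, where $\xi=4z/a-3$ and the branch makes $\mathcal G_a\ge0$. It lies between $\log|\xi|$ and $\log(2|\xi|+1)$. So $\mathcal G_a\le4$ on $|z|\le a$, and $\mathcal G_a\ge\log\rho$ on $|z|=\rho a$ for $\rho\ge1$. Bernstein's inequality gives $\psi\le\mathcal G_{a_m}$, which proves the first claim in \eqref{eq:growth}. For the second, write $a=a_{i-1}$, $b=a_i$ and $\rho=b/a$.

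\emph{Empty range.} The preceding range is not empty, so $\psi$ vanishes on $[a/2,a]$. The maximum principle gives $\psi\le\Psi(b)\mathcal G_a/\log\rho$ on $|z|\le b$, which proves the claim.

\emph{One-signed range.} The claim is trivial for $\rho\le16$. Otherwise, consider $\psi(a-(b-a)\zeta^2)$ on the half-disc $|\zeta|\le1$, $\operatorname{Re}\zeta\ge0$. It is subharmonic, at most $\Psi(b)$, and zero on the diameter. It is thus bounded by $\Psi(b)$ times the harmonic measure of the arc, which is
\[
\frac2\pi\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^2}\le2|\zeta|\qquad(|\zeta|\le1/2).
\]
Every $|z|\le a$ corresponds to some $\zeta$ in the half-disc with $|\zeta|^2\le2/(\rho-1)\le4/\rho$. Hence $\Psi(a)\le4\Psi(b)/\sqrt\rho$.

\emph{Two-signed range.} The function $\max\{\psi(\sqrt z),\psi(-\sqrt z)\}$ is continuous, and subharmonic away from zero, hence subharmonic everywhere. It vanishes on $[a^2,b^2]$. The previous argument, with ratio $\rho^2$, gives $\Psi(a)\le4\Psi(b)/\rho$.

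By \eqref{eq:growth}, $\psi(0)\le4^{m+1}/Q$. Equivalently, every polynomial of degree at most $n$ satisfies
\begin{equation}\label{eq:poly}
\max_S|P|\ge E\,|P(0)|,\qquad E=2^{-4^{m+1}n/Q}.
\end{equation}

\emph{Step 2: a hard matrix.} Consider real polynomials of degree at most $n$. By \eqref{eq:poly} and separation, the functional $P\mapsto EP(0)$ is a convex combination of signed evaluations at points $h_j\in S$. By Carath\'eodory's theorem, $n+2$ points suffice. Call the weights $\pi_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:measure}
\textstyle\sum_j\pi_jP(h_j)^2\ge E^2P(0)^2 .
\end{equation}
Apply the Lanczos process to $\mathrm{diag}(h_j)$ with start $(\sqrt{\pi_j})_j$, until it terminates. It produces a symmetric tridiagonal matrix $A$ with spectrum in $S$ and $\nm{P(A)e_1}\ge E|P(0)|$. Its order $n'$ exceeds $n$, since its characteristic polynomial does not vanish at zero.

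\emph{Step 3: a resisting rotation.} Take $x_0=0$, $d\ge n'+n$ and $Z=hI$ for some $h\in S$. For a $d\times n'$ matrix $U$ with orthonormal columns $u_1,\dots,u_{n'}$, write $\xi=U^\top x$ and set
\[
f(x)=\tfrac12\ip\xi{A\xi}+\xi_1+\tfrac12\ip{x-U\xi}{Z(x-U\xi)} .
\]
Its Hessian has spectrum in $S$, and
\[
\nabla f(x)=U(A\xi+e_1)+Z(x-U\xi).
\]
Choose $u_k$ after the $k$th query, orthogonal to the first $k$ queries and to the earlier columns. After query $n$, choose the remaining columns orthogonal to all queries.

At the $k$th query, $\xi\in\mathrm{span}(e_1,\dots,e_{k-1})$. The value and gradient there depend only on $u_1,\dots,u_k$, so all answers are consistent with the final $f$. Moreover, $A\xi+e_1=P(A)e_1$ with $P(0)=1$ and $\deg P\le k-1$. Each of the $n$ queries therefore has gradient norm at least $E$, while $\nm{\nabla f(0)}=1$. Achieving \eqref{eq:goal} requires $E\le\varepsilon$, which is the stated bound.

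\emph{Step 4: games.} If $S=-S$, split each weight $\pi_j$ equally between $h_j$ and $-h_j$. This preserves \eqref{eq:measure}, as is seen by applying it to both $P(z)$ and $P(-z)$. The measure is now symmetric, so $A$ has zero diagonal. Give each block of coordinates dimension $n'+n$. Choose the odd columns of $U$ in the first block and the even columns in the second, and take $Z=a_mJ$.

The range of $U$ is invariant under $J$, so the gradient formula and the spectral condition in Step~3 still hold. The matrix $UAU^\top$ has zero diagonal blocks, so $f$ is convex--concave. The rest of Step~3 applies unchanged. \qed

\end{document}
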